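# Noncentral distributions with an independent central part: the Ray–Knight identity beyond the Gaussian case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all real random variables $X$, and all spherically symmetric random vectors, for which $|X+\theta|^2$ has, for every $\theta$, the distribution of $|X|^2$ plus an independent nonnegative term. The normal distribution is the classical case. The criterion is a convexity property of the Lévy measure of $|X|^2$, and it holds for the Cauchy, double exponential, logistic, Student and symmetric stable distributions. The independent term is constructed from Poisson–Dirichlet weights and Marchenko–Pastur variables. We deduce discrete mixture representations with a convolution structure, Ray–Knight theorems for some non-Gaussian processes, and a characterization of Brownian motion among Lévy processes.

## 1. Introduction

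Let $X$ be a random vector in $\mathbb R^n$ and let $P_\theta$ be the distribution of $|X+\theta|^2$. We say that $X$ has the *Ray–Knight property* if there are probability measures $M_\theta$ on $[0,\infty)$ such that

$$P_\theta=P_0*M_\theta\quad\text{for all }\theta\in\mathbb R^n. \tag{1}$$

In terms of random variables, $|X+\theta|^2\overset{d}{=}|X|^2+L_\theta$ with $L_\theta\ge0$ independent of $X$. Taking Laplace transforms shows that $M_\theta$ is unique if it exists.

For standard normal $X$ this is the Poisson mixture representation of the noncentral chi-squared distributions,

$$\chi^2_n(|\theta|^2)=\chi^2_n*\sum_{j=0}^\infty \mathrm{Po}(|\theta|^2/2)(\{j\})\,(\chi^2_2)^{*j}. \tag{2}$$

Here $M_\theta$ is Siegel's noncentral chi-squared distribution with zero degrees of freedom [17]. Our terminology comes from the generalized second Ray–Knight theorem [8], a relative of the Dynkin isomorphism. For the Gaussian process $(X_x)_{x\in S}$ associated with a symmetric Markov process, that theorem gives

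$$\bigl((X_x+\theta)^2\bigr)_{x\in S}\overset{d}{=}\bigl(X_x^2+L_{\theta,x}\bigr)_{x\in S}\quad\text{for all }\theta\in\mathbb R, \tag{3}$$

where $L_\theta\ge 0$ is independent of $X$ and consists of local times. With $n=1$, equation (1) is the one-point case of (3).

Baringhaus and Grübel pointed out the link between (2) and (3), and looked for analogues of (2) for other distributions. They treated the logistic and hyperbolic secant distributions in [1], and the double exponential and Cauchy distributions in [2]. The representations in [2] are built from uniform distributions and do not retain the additive structure of (2). The last section of [2] proposes this structure, the multivariate case, and their relation to the Dynkin isomorphism for further study.

One might expect (1) to force normality. Our main result shows that it does not. A spherically symmetric $X$ satisfies (1) if and only if $|X|^2$ is infinitely divisible, without drift, and has Lévy density $n\,k(x)/(2x)$ for a *convex* function $k$ with values in $[0,1]$. On the real line symmetry is itself a consequence of (1), so there the classification is complete. No moment or smoothness assumptions are made. All four distributions treated in [1, 2] satisfy the criterion.

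Shifted squares and isomorphism identities have a large literature. Densities of $P_\theta$ for spherical distributions are studied in [6]. For Gaussian processes, the connections between shifted squares, infinite divisibility and Markov processes are worked out in [7] and [12, Chapter 13]. Rosiński [14] extends identities of Dynkin type, which involve a change of measure, to infinitely divisible processes. Bauerschmidt, Helmuth and Swan [3] prove Ray–Knight theorems for hyperbolic and spherical spin systems, where the shift is replaced by another symmetry and the random walk interacts with the field. We know of no earlier treatment of (1) for non-normal distributions.

Two devices in our proof are borrowed. Randomization by a gamma variable is standard in the theory of Dirichlet means [9]. The use of dimension four is suggested by the duality between squared Bessel processes of dimensions zero and four [13].

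Section 2 contains the characterization and the construction of $M_\theta$. Section 3 shows that the criterion covers many standard distributions. In Section 4 we obtain analogues of (2) and decide when convolution powers of one exponential distribution suffice. Section 5 deals with (3), and Section 6 lists some open questions. All proofs are in the appendix.

## 2. Existence of the decomposition

We call $X$ *spherical* if its distribution is invariant under all orthogonal maps. For $n=1$ this means symmetric. We write $\hat\mu(\lambda)=\int e^{-\lambda x}\mu(dx)$ and put $\phi:=\hat P_0$.

**Theorem 1.** (a) *For spherical $X$ the following are equivalent.*

(i) *$X$ has the Ray–Knight property.*

(ii) *A factorization as in (1) exists for a sequence of values $\theta\ne0$ tending to $0$.*

(iii) *There is a convex function $k:(0,\infty)\to[0,1]$ such that*

$$\phi(\lambda)=\exp\Bigl(-\frac n2\int_0^\infty(1-e^{-\lambda x})\,\frac{k(x)}{x}\,dx\Bigr)\quad\text{for all }\lambda>0. \tag{4}$$

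(b) *If an arbitrary random vector $X$ has the Ray–Knight property, then* (iii) *holds. If in addition $n=1$, then $X$ is symmetric.*

A function $k$ as in (iii) decreases to $0$. As in Pólya's criterion for characteristic functions, it is therefore a mixture of triangular functions,

$$k(x)=E(1-x/B)_+ . \tag{5}$$

Here $B\ge0$ has distribution $(1-k(0+))\,\delta_0+y\,k''(dy)$, and $(1-x/0)_+:=0$.

For $y,b>0$ let $\mathrm{MP}(y,b)$ be the Marchenko–Pastur distribution [11] with mean $y$ and variance $by$,

$$\mathrm{MP}(y,b)(dx)=\Bigl(1-\frac yb\Bigr)_+\delta_0(dx)+\frac{\sqrt{\bigl(4by-(x-y-b)^2\bigr)_+}}{2\pi b\,x}\,dx. \tag{6}$$

This is also known as the free Poisson distribution with rate $y/b$ and jump size $b$. If $yb=0$ we put $\mathrm{MP}(y,b):=\delta_y$.

Throughout, $(D_i)_{i\in\mathbb N}$ has the Poisson–Dirichlet distribution with parameter $n/2$. We recall its construction [10, Chapter 9]. Let $y_1>y_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity

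$$\frac n2\,e^{-\sigma y}\,\frac{dy}{y},\qquad \sigma>0. \tag{7}$$

Their sum $\Gamma$ is gamma distributed with shape $n/2$ and rate $\sigma$. The sequence $D_i:=y_i/\Gamma$ is independent of $\Gamma$, and its distribution does not depend on $\sigma$.

**Theorem 2.** *Let $X$ be spherical and satisfy* (iii). *Let $B_1,B_2,\ldots$ be independent copies of $B$, independent of $(D_i)$. Given both sequences, let $\zeta_1,\zeta_2,\ldots$ be independent with*

$$\zeta_i\sim \mathrm{MP}\bigl(|\theta|^2D_i,\,B_i\bigr).$$

*Then (1) holds with $M_\theta$ the distribution of $L_\theta=\sum_{i=1}^\infty\zeta_i$.*

**Remark 3.** (a) The integral in (4) is finite if and only if $E\log(1+B)<\infty$. In every dimension, the spherical solutions of (1) are thus in bijection with the distributions on $[0,\infty)$ that have a finite logarithmic moment.

(b) In (ii) it matters that $\theta$ tends to $0$. A symmetric random sign admits the factorization for all $|\theta|\ge2$, but does not satisfy (4).

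(c) In the statistical language of [2], $L_\theta$ is a sufficient statistic for the noncentral family on an enlarged sample space, and the observation arises from it by adding central noise. Theorem 2 gives $EL_\theta=|\theta|^2$. So this statistic is unbiased for the noncentrality parameter, even if $X$ has no moments.

**Example 4.** (a) If $X$ is centered normal with covariance matrix $(a/2)I$, then $k(x)=e^{-x/a}$, and $B$ is gamma distributed with shape $2$ and scale $a$.

(b) Let $X$ have density $(1-\epsilon+\epsilon x^2)e^{-x^2/2}/\sqrt{2\pi}$, where $0<\epsilon<1$. Then $\phi(\lambda)=(1+2\lambda)^{-3/2}(1+2(1-\epsilon)\lambda)$, so (4) holds with

$$k(x)=3e^{-x/2}-2e^{-x/(2-2\epsilon)}.$$

This function is positive, hence $X^2$ is always infinitely divisible. It is convex, so that $X$ has the Ray–Knight property, if and only if $\epsilon\le1-\sqrt{2/3}$.

## 3. Completely monotone functions and standard examples

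A distribution on $[0,\infty)$ is a *generalized gamma convolution* (GGC) if its Laplace transform has the form

$$\exp\Bigl(-c\lambda-\int_{(0,\infty)}\log(1+a\lambda)\,T(da)\Bigr)$$

with $c\ge0$ and a measure $T$. The class is closed under convolution and weak limits. It contains the gamma, generalized inverse Gaussian and positive stable distributions, and all powers of gamma variables with exponent of modulus at least one [4]. Bondesson [5] proved that a product of independent GGC variables is again GGC.

The function $k$ in (4) is completely monotone if and only if

$$k(x)=\int e^{-x/a}\,U(da) \tag{8}$$

for a probability measure $U$ on $[0,\infty)$, where $e^{-x/0}:=0$.

**Theorem 5.** *Let $X$ be spherical.*

(a) *If $|X|^2$ is GGC and $\liminf_{\lambda\to\infty}\lambda^{n/2}\phi(\lambda)>0$, then $X$ has the Ray–Knight property, with $k$ of the form (8). This applies to $X=\sqrt V Z$ whenever $Z$ is standard normal and $V$ is GGC and independent of $Z$.*

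(b) *Suppose that (4) and (8) hold. Let $a_1,a_2,\ldots$ be independent with distribution $U$ and independent of $(D_i)$, and let $\Xi=\sum_iD_i\delta_{a_i}$. Then*

$$\hat M_\theta(\lambda)=E\exp\Bigl(-|\theta|^2\int\frac{\lambda}{1+a\lambda}\,\Xi(da)\Bigr). \tag{9}$$

*Conversely, if (1) and (9) hold with some random measure $\Xi$ on $[0,\infty)$, then $k$ is completely monotone.*

(c) *If (1) holds and all $M_\theta$ are infinitely divisible, then $X$ is normal, possibly degenerate.*

The measure $\Xi$ in (b) is the Dirichlet process with parameter $(n/2)U$. Conditionally on $\Xi$, formula (9) describes a subordinator with completely monotone Lévy density, evaluated at time $|\theta|^2$. Such subordinators are inverse local times of generalized diffusions [16, Chapter 15]. The local time interpretation of (3) therefore persists, now in a random environment that is independent of $X$.

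**Example 6.** (a) Theorem 5(a) applies with the following choices of $V$.

| Distribution of $X$ | Distribution of $V$ |
|---|---|
| double exponential | exponential |
| logistic, hyperbolic secant | infinite convolution of exponentials |
| Cauchy, Student (any $n$) | reciprocal gamma |
| spherical stable (any $n$) | positive stable |
| spherical generalized hyperbolic (any $n$) | generalized inverse Gaussian |

The second row follows from the product formulas for $\sinh$ and $\cosh$.

(b) For the standard Cauchy distribution on the line, $\phi(\lambda)=e^\lambda\operatorname{erfc}\sqrt\lambda$. Comparing arguments on the negative half-line in $\phi(\lambda)=\exp(-\frac12\int\log(1+a\lambda)\,U(da))$ gives

$$U\bigl((1/s,\infty)\bigr)=\frac2\pi\arctan\Bigl(\frac2{\sqrt\pi}\int_0^{\sqrt s}e^{u^2}du\Bigr),\quad s>0.$$

(c) A vector with density proportional to $\exp(-|x|^p)$ has the Ray–Knight property if and only if $p\le2$. Indeed, $|X|^2$ is a gamma variable raised to the power $2/p$. For $p\le2$ Theorem 5(a) applies, as the density of $X$ is positive and continuous at $0$. For $p>2$ the tail of $|X|^2$ is too light for infinite divisibility [15, Theorem 26.1].

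## 4. Discrete mixture representations with a convolution structure

Let $\mathcal E_a$ be the exponential distribution with mean $a$. In (2) the mixing distributions are $P_0*\mathcal E_2^{*j}$, $j\in\mathbb N_0$. We first allow all dyadic means. Let $J$ be the countable set of sequences $j=(j_l)_{l\in\mathbb Z}$ in $\mathbb N_0$ with finitely many nonzero entries. For $j\in J$ let $R_j$ be the convolution of the measures $\mathcal E_{2^l}^{*j_l}$, $l\in\mathbb Z$.

**Theorem 7.** (a) *Let $X$ be spherical with a bounded density, and suppose that (4) and (8) hold. Then*

$$P_\theta=\sum_{j\in J}w_\theta(j)\,P_0*R_j\quad\text{for all }\theta. \tag{10}$$

*With $l_i:=\lfloor\log_2a_i\rfloor$, the mixing coefficients have the generating function*

$$\sum_{j\in J}w_\theta(j)\prod_{l}z_l^{j_l}=E\exp\Bigl(-|\theta|^2\sum_i \frac{D_i\,(1-z_{l_i})}{a_i-(a_i-2^{l_i})z_{l_i}}\Bigr),\quad 0\le z_l\le1.$$

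(b) *Let $X$ be spherical and let $a>0$. There are probability mass functions $w_\theta$ on $\mathbb N_0$ with*

$$P_\theta=\sum_{j=0}^\infty w_\theta(j)\,P_0*\mathcal E_a^{*j}\quad\text{for all }\theta \tag{11}$$

*if and only if (4) and (5) hold and the distribution of $B$ is a mixture of $\mathcal E_a^{*j}$, $j\ge2$.*

(c) *Let $X$ be arbitrary. Suppose that every $P_\theta$ is a mixture of the distributions $Q*\rho^{*j}$, $j\in\mathbb N_0$, for two fixed distributions $Q,\rho$ on $[0,\infty)$. Then there are $c,C>0$ with $|Ee^{i\langle\xi,X\rangle}|\le Ce^{-c|\xi|^2}$ for all $\xi$.*

The Cauchy, double exponential, logistic and hyperbolic secant families thus all have the representation (10), with the same distributions $R_j$. By (c), none of them has a representation by convolution powers of a single measure.

On the other hand, (11) is not confined to the normal case. The condition in (b) says that $k(0+)=1$ and that $e^{x/a}k''(x)$ is a power series with nonnegative coefficients. In Example 4(b) this holds, with $a=2-2\epsilon$, whenever $\epsilon\le1-\sqrt{2/3}$.

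## 5. Stochastic processes

Let $G=(G_x)_{x\in S}$ be a centered Gaussian vector that satisfies (3). The Laplace transform of $L_\theta$ then has the form $\kappa\mapsto\exp(-\theta^2q(\kappa))$. We may therefore write $L_\theta=\ell(\theta^2)$ with a multivariate subordinator $\ell$.

Let $G'=(G'_x)_{x\in S'}$ be a second such vector, with subordinator $\ell'$, and suppose that $G'_{o'}=0$ for some $o'\in S'$. Fix $o\in S$ and a real random variable $Y$, with $G,G',Y$ independent. We join the two fields by the increment $Y$:

$$X_x:=G_x\quad(x\in S),\qquad X_x:=G_o+Y+G'_x\quad(x\in S'). \tag{12}$$

**Theorem 8.** *The vector (12) satisfies (3) if and only if $Y$ has the Ray–Knight property. In that case, with $D_i,B_i$ as in Theorem 2 applied to $Y$, one may take*

$$L_\theta=\sum_{i=1}^\infty\bigl(\ell^{(i)}(\theta^2D_i),\ \ell'^{(i)}(\zeta_i)\bigr),\qquad \zeta_i\sim\mathrm{MP}\bigl(\ell^{(i)}_o(\theta^2D_i),\,B_i\bigr).$$

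*Here $\ell^{(i)},\ell'^{(i)}$ are independent copies of $\ell,\ell'$, and the $\zeta_i$ are conditionally independent given all the other variables.*

Since $L_\theta$ is unique in distribution, the result extends to infinite index sets by Kolmogorov's theorem. For instance, (3) remains true if we add to a Brownian motion an independent Cauchy jump at a fixed time.

Jumps at random times behave differently. By Example 6, a symmetric stable Lévy process satisfies (1) at each single time. The next result shows that this does not extend to pairs of times.

**Theorem 9.** *Let $(X_t)_{t\ge0}$ be a real Lévy process such that $(X_s,X_{2s})$ satisfies (3) for every $s>0$. Then $X$ is a constant multiple of standard Brownian motion.*

## 6. Summary and outlook

The splitting of noncentral distributions into a central part and an independent remainder is governed by one convexity condition, the same in every dimension. What is special about the normal distribution is that the remainder is infinitely divisible (Theorem 5) and, among Lévy processes, that the splitting holds jointly in time (Theorem 9).

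We have not classified the non-spherical solutions of (1) for $n\ge2$, or all solutions of (3). We also do not know whether the Ray–Knight property is preserved under sums of independent variables. Finally, it is open whether the families that satisfy (11) with an arbitrary measure in place of $\mathcal E_a$ are just those found in Theorem 7(b).

## Appendix: Proofs

For $k$ and $B$ related by (5) we put

$$\psi(\lambda):=\int_0^\lambda Ee^{-wB}\,dw,\qquad N_y:=E\,\mathrm{MP}(y,B).$$

Conditioning on $B$ gives $\lambda^2\int_0^\infty e^{-\lambda x}k(x)\,dx=\lambda-\psi(\lambda)$. Since $\phi(0+)=1$, equation (4) is therefore equivalent to

$$\frac{d}{d\lambda}\log\bigl(\lambda^{n/2}\phi(\lambda)\bigr)=\frac n2\,\frac{\psi(\lambda)}{\lambda^2}\quad\text{for all }\lambda>0. \tag{13}$$

We use two standard closure properties. A finite pointwise limit of Bernstein functions, that is, of nonnegative functions with completely monotone derivative, is again a Bernstein function [16, Chapter 3]. A weak limit of infinitely divisible distributions is infinitely divisible, and the Lévy measures converge vaguely on $\mathbb R\setminus\{0\}$ [15, Theorem 8.7].

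**Proof of Theorem 1.** (a) Clearly (i) implies (ii). That (iii) implies (i) is Theorem 2, whose proof below does not use the present theorem.

Assume (ii). For fixed $\lambda>0$ the function $\theta\mapsto\hat P_\theta(\lambda)=Ee^{-\lambda|X+\theta|^2}$ is smooth and radial. Its Laplacian at $0$ equals $-4\lambda^2\phi'(\lambda)-2n\lambda\phi(\lambda)$. Hence, along the given sequence,

$$\frac{1-\hat M_\theta(\lambda)}{|\theta|^2}=\frac{\phi(\lambda)-\hat P_\theta(\lambda)}{|\theta|^2\,\phi(\lambda)}\ \longrightarrow\ \lambda+\frac{2\lambda^2}{n}\,\frac{\phi'(\lambda)}{\phi(\lambda)}=:\psi_0(\lambda). \tag{14}$$

The left hand side is a Bernstein function of $\lambda$, and so is $\psi_0$. By bounded convergence,

$$-\lambda\phi'(\lambda)=E\bigl[\lambda|X|^2e^{-\lambda|X|^2}\bigr]\to0\quad\text{as }\lambda\downarrow0.$$

Thus $\psi_0(\lambda)/\lambda\to1$, which means that $\psi_0(0+)=0$ and $\psi_0'(0+)=1$. By Bernstein's theorem, $\psi_0'$ is the Laplace transform of a random variable $B\ge0$.

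Define $k$ by (5). This function is convex with values in $[0,1]$, and the associated $\psi$ equals $\psi_0$. The definition of $\psi_0$ is then (13), so (4) holds.

(b) Let $O$ be a uniformly distributed orthogonal matrix, independent of $X$. Since $|OX+\theta|=|X+O^{\top}\theta|$, the spherical vector $OX$ satisfies (1) with the same $P_0$ and with $E\,M_{O^\top\theta}$ in place of $M_\theta$. This mixture is well defined because $\hat M_\theta=\hat P_\theta/\phi$ is continuous in $\theta$. Now (iii) follows from (a).

Let $n=1$. By (1), the function $\theta\mapsto\hat P_\theta(\lambda)$ is maximal at $0$. Differentiating gives $E[Xe^{-\lambda X^2}]=0$ for all $\lambda>0$. So the measures $E[X_+;X^2\in\cdot\,]$ and $E[X_-;X^2\in\cdot\,]$ have the same finite Laplace transform. They are therefore equal, and $X$ is symmetric. ∎

**Proof of Theorem 2.** We have $E\sum_i\zeta_i=|\theta|^2$, so the series converges almost surely. Fix $\lambda>0$. With $r=|\theta|^2$, the Laplace transform of the sum is

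$$m(r):=E\prod_{i}\hat N_{rD_i}(\lambda).$$

We must show that $\hat P_\theta(\lambda)=\phi(\lambda)\,m(|\theta|^2)$. We do this by averaging both sides over a normally distributed $\theta$.

Let $W$ be uniform on the unit sphere of $\mathbb R^4$ and independent of $B$. A coordinate of $W$ has density $\frac2\pi\sqrt{1-s^2}$ on $[-1,1]$. It follows from (6) that the size-biased measure $y^{-1}x\,\mathrm{MP}(y,b)(dx)$ is the distribution of $|\eta+\sqrt b\,W|^2$, for any $\eta\in\mathbb R^4$ with $|\eta|^2=y>0$. This includes the case $b=0$. Using $1-e^{-\lambda x}=\int_0^\lambda xe^{-ux}du$ we obtain

$$1-\hat N_y(\lambda)=y\int_0^\lambda Ee^{-u|\eta+\sqrt B\,W|^2}\,du,\qquad|\eta|^2=y. \tag{15}$$

In particular $\hat N_y(\lambda)$ is continuous in $y$, and $0\le1-\hat N_y(\lambda)\le\lambda y$. Hence $m$ is continuous.

For $\sigma>0$ put $\omega:=\lambda\sigma/(\lambda+\sigma)$. The image of Lebesgue measure on $\mathbb R^4$ under $\eta\mapsto|\eta|^2$ is $\pi^2y\,dy$. Also, for $v\in\mathbb R^4$,

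$$\pi^{-2}\int_{\mathbb R^4}e^{-\sigma|\eta|^2-u|\eta+v|^2}d\eta=(\sigma+u)^{-2}\exp\Bigl(-\frac{\sigma u}{\sigma+u}|v|^2\Bigr).$$

Together with (15) and the substitution $w=\sigma u/(\sigma+u)$ this gives

$$\int_0^\infty\bigl(1-\hat N_y(\lambda)\bigr)e^{-\sigma y}\,dy=\int_0^\lambda\frac{Ee^{-B\sigma u/(\sigma+u)}}{(\sigma+u)^2}\,du=\frac{\psi(\omega)}{\sigma^2}. \tag{16}$$

We integrate (16) with respect to its parameter, from $\sigma$ to $\infty$. Since $1/\omega=1/\lambda+1/\sigma$, we have $d\sigma/\sigma^2=d\omega/\omega^2$, and therefore

$$\int_0^\infty\bigl(1-\hat N_y(\lambda)\bigr)e^{-\sigma y}\,\frac{dy}y=\int_\omega^\lambda\frac{\psi(w)}{w^2}\,dw.$$

Now take the Poisson process with intensity (7), whose points are $y_i=\Gamma D_i$. The independence of $\Gamma$ and $(D_i)$, the exponential formula for Poisson processes, and (13) yield

$$E\,m(\Gamma)=E\prod_i\hat N_{y_i}(\lambda)=\exp\Bigl(-\frac n2\int_\omega^\lambda\frac{\psi(w)}{w^2}\,dw\Bigr)=\Bigl(\frac\omega\lambda\Bigr)^{n/2}\frac{\phi(\omega)}{\phi(\lambda)}. \tag{17}$$

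On the other hand, let $\Theta$ be independent of $X$, with density proportional to $e^{-\sigma|\theta|^2}$ on $\mathbb R^n$. Then $|\Theta|^2$ has the distribution of $\Gamma$. Integrating first over $\Theta$ gives

$$Ee^{-\lambda|X+\Theta|^2}=\Bigl(\frac{\sigma}{\sigma+\lambda}\Bigr)^{n/2}Ee^{-\omega|X|^2}=\Bigl(\frac\omega\lambda\Bigr)^{n/2}\phi(\omega). \tag{18}$$

As $X$ is spherical, $\hat P_\theta(\lambda)=f(|\theta|^2)$ for a bounded continuous function $f$. Comparing (17) and (18) we find

$$\int_0^\infty\bigl(f(r)-\phi(\lambda)m(r)\bigr)\,r^{n/2-1}e^{-\sigma r}\,dr=0\quad\text{for all }\sigma>0.$$

Uniqueness of Laplace transforms and continuity give $f=\phi(\lambda)\,m$. ∎

**Proof of Theorem 5.** (a) By assumption,

$$c\lambda+\int\log(1+a\lambda)\,T(da)\le\frac n2\log\lambda+O(1)\quad\text{as }\lambda\to\infty.$$

Hence $c=0$. Dividing by $\log\lambda$ and using Fatou's lemma shows that $T$ has total mass at most $n/2$. Let $U$ be $(2/n)T$, completed to a probability measure by an atom at $0$. Frullani's formula

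$$\log(1+a\lambda)=\int_0^\infty(1-e^{-\lambda x})\,e^{-x/a}\,\frac{dx}x$$

gives (4) with $k$ as in (8). This $k$ is convex and bounded by $1$, so Theorem 1 applies.

If $X=\sqrt VZ$, then $|X|^2=V|Z|^2$ is GGC by Bondesson's theorem. Moreover, $\lambda^{n/2}\phi(\lambda)=E(\lambda^{-1}+2V)^{-n/2}$ is positive and increasing in $\lambda$.

(b) Suppose first that $k(x)=e^{-x/a}$ with $a\ge0$, so that $\psi(\lambda)=\lambda/(1+a\lambda)$. A direct calculation gives $\int_0^\infty(1-e^{-y\psi(\lambda)})e^{-\sigma y}dy=\psi(\omega)/\sigma^2$. By (16), therefore,

$$\hat N_y(\lambda)=\exp\Bigl(-\frac{y\lambda}{1+a\lambda}\Bigr). \tag{19}$$

In general, (8) represents the distribution of $B$, and hence $N_y$, as the $U$-mixture of these special cases. Inserting this into $m(|\theta|^2)$ gives (9).

Conversely, (9), (14) and monotone convergence imply $\psi(\lambda)=\int\lambda(1+a\lambda)^{-1}\,U(da)$ with $U:=E\,\Xi$. As $\psi'(0+)=1$, this is a probability measure. Since $\psi$ determines $k$, (8) follows.

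(c) Under the assumption every $P_\theta=P_0*M_\theta$ is infinitely divisible, with Lévy measure on $(0,\infty)$. Let $\theta=(s,0,\ldots,0)$. Then $(|X+\theta|^2-s^2)/(2s)$ converges to the first coordinate $X_1$ as $s\to\infty$. So $X_1$ is infinitely divisible, and its Lévy measure vanishes on $(-\infty,0)$. By symmetry it vanishes altogether, and $X_1$ is normal. The distribution of a spherical vector is determined by that of one coordinate. ∎

**Proof of Theorem 7.** (a) As $X$ has a bounded density, the function

$$\lambda^{n/2}\phi(\lambda)=\exp\Bigl(-\frac n2\int\log(a+1/\lambda)\,U(da)\Bigr)$$

is bounded. Also $\int\log(1+a)\,U(da)<\infty$, because $\phi(1)>0$. Letting $\lambda\to\infty$ we get $U(\{0\})=0$ and $\int\log(1+1/a)\,U(da)<\infty$.

For the points $y_i$ from (7), with $\sigma=1$, it follows that

$$E\exp\Bigl(-s\sum_i\frac{y_i}{a_i}\Bigr)=\exp\Bigl(-\frac n2\int\log(1+s/a)\,U(da)\Bigr)\to1\quad\text{as }s\downarrow0.$$

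Thus $\sum_iD_i/a_i<\infty$ almost surely.

We have $\lambda/(1+a\lambda)=a^{-1}(1-\hat{\mathcal E}_a(\lambda))$. So, conditionally on $(D_i,a_i)_{i\in\mathbb N}$, (9) describes a compound Poisson sum. For each $i$ it has a Poisson number of terms with distribution $\mathcal E_{a_i}$, with mean $|\theta|^2D_i/a_i$, and the total number of terms is finite.

For $2^l\le a$, an $\mathcal E_a$-variable is a geometric sum of independent $\mathcal E_{2^l}$-variables. The number of summands has generating function $g(z)=2^lz/(a-(a-2^l)z)$. Let $w_\theta$ be the joint distribution of the numbers of summands on the levels $l\in\mathbb Z$. Then (10) holds, and the generating function follows from $a^{-1}(1-g(z))=(1-z)/(a-(a-2^l)z)$.

(b) By scaling we may take $a=1$. Suppose that (11) holds. Then $X$ has the Ray–Knight property, and (4) and (5) hold by Theorem 1. By Theorem 2, $M_\theta$ has mean $|\theta|^2$, so $\sum_jj\,w_\theta(j)/|\theta|^2=1$.

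Choose $\theta\to0$ along a sequence for which $w_\theta(j)/|\theta|^2\to c_j$ for all $j\ge1$. The moment identity allows us to pass to the limit termwise in (14), which gives $\psi(\lambda)=\sum_{j\ge1}c_j(1-(1+\lambda)^{-j})$. Therefore

$$Ee^{-\lambda B}=\psi'(\lambda)=\sum_{j\ge1}j\,c_j\,(1+\lambda)^{-j-1},$$

and $B$ is a mixture as claimed.

For the converse it is enough to show that each $N_y$ is a mixture of $\mathcal E_1^{*j}$, $j\ge0$. Indeed, $L_\theta$ is then a sum of a random number of independent standard exponential variables, and this number is finite because its mean is $|\theta|^2$.

By linearity we may assume that $B\sim\mathcal E_1^{*(p+2)}$ with $p\in\mathbb N_0$. Identify $\mathbb R^4$ with $\mathbb C^2$. The density of $\eta+\sqrt B\,W$ at $v=(v_1,v_2)$ is proportional to

$$|v-\eta|^{2p}e^{-|v-\eta|^2}=e^{-|\eta|^2-|v|^2}\sum_{h=0}^p\binom ph\Bigl|(v_1-\eta_1)^h(v_2-\eta_2)^{p-h}\,e^{v_1\bar\eta_1+v_2\bar\eta_2}\Bigr|^2.$$

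The functions inside the modulus are entire. Homogeneous holomorphic polynomials of different degrees are orthogonal on spheres. So the average of the sum over the sphere $|v|^2=x$ is a power series in $x$ with nonnegative coefficients.

Thus $|\eta+\sqrt B\,W|^2$ has a density $xe^{-x}\sum_h\gamma_hx^h$ with all $\gamma_h\ge0$. This is the size-biased version of $N_y$. On $(0,\infty)$, therefore, $N_y$ has density $ye^{-x}\sum_h\gamma_hx^h$, and its remaining mass is at $0$. This is the required mixture.

(c) Since $P_\theta$ depends on $\theta$, we have $\rho\ne\delta_0$. After removing an atom at $0$ and expanding the convolution powers binomially, we may assume that $\rho(\{0\})=0$. Then $t\mapsto z=\hat\rho(1/t)$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. Let $t(z)$ be its inverse. The assumption reads

$$\hat P_\theta(1/t)=\hat Q(1/t)\sum_{j\ge0}w_\theta(j)z^j,\qquad t=t(z).$$

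By the continuity theorem for generating functions, each $w_\theta(j)$ is continuous in $\theta$.

Let $\chi$ be the characteristic function of $X$. Then

$$\int\hat P_\theta(1/t)\,e^{-i\langle\xi,\theta\rangle}d\theta=(\pi t)^{n/2}e^{-t|\xi|^2/4}\chi(\xi).$$

Put $H_\xi(z):=\sum_jz^j\int w_\theta(j)e^{-i\langle\xi,\theta\rangle}d\theta$. The case $\xi=0$ shows that $H_0$ converges in the unit disc. Further, $|H_\xi(z)|\le H_0(|z|)$, and

$$H_\xi(z)=\chi(\xi)\,e^{-t(z)|\xi|^2/4}\,H_0(z)\quad\text{for }0<z<1. \tag{20}$$

Use (20) for one $\xi\neq0$ with $\chi(\xi)\ne0$. It shows that $e^{-t(z)|\xi|^2/4}$ extends to a meromorphic function on the unit disc, and this function tends to $1$ as $z\downarrow0$. Hence $t$ extends to a nonconstant analytic function on a small disc about $0$, with $t(0)=0$. On that disc (20) holds for all $\xi$.

By the open mapping theorem the small disc contains a point $z_0$ with $\operatorname{Re}t(z_0)<0$ and $H_0(z_0)\ne0$. Evaluating (20) at $z_0$ gives

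$$|\chi(\xi)|\le\frac{H_0(|z_0|)}{|H_0(z_0)|}\exp\Bigl(\frac{|\xi|^2}{4}\operatorname{Re}t(z_0)\Bigr).\qquad∎$$

**Proof of Theorem 8.** In this proof $P_\theta$, $\phi$, $B$ and $N_y$ refer to $Y$.

Suppose that $Y$ has the Ray–Knight property. Fix vectors $\kappa,\kappa'$ with positive entries, indexed by $S$ and $S'$. Define $\lambda>0$ by $Ee^{-\langle\kappa',\ell'(r)\rangle}=e^{-\lambda r}$. Let $\Phi(\theta)$ be the Laplace transform of $((X_x+\theta)^2)_x$ at $(\kappa,\kappa')$. Integrating over $G'$ gives

$$\Phi(\theta)=c'\,E\exp\Bigl(-\sum_{x\in S}\kappa_x(G_x+\theta)^2-\lambda(G_o+\theta+Y)^2\Bigr). \tag{21}$$

Integration over $G$ turns the exponent into a quadratic form in $(Y,\theta)$, so that

$$\Phi(\theta)=c\,E\exp\bigl(-\alpha(Y+\beta\theta)^2-\gamma\theta^2\bigr).$$

Here $\alpha>0$, and $c,c',\alpha,\beta,\gamma$ depend neither on $\theta$ nor on the distribution of $Y$. By Theorem 2, with $y_i:=\theta^2D_i$,

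$$\frac{\Phi(\theta)}{\Phi(0)}=e^{-\gamma\theta^2}\hat M_{\beta\theta}(\alpha)=E\prod_ie^{-\gamma y_i}\hat N_{\beta^2y_i}(\alpha). \tag{22}$$

We claim that, for every $y>0$,

$$e^{-\gamma y}\hat N_{\beta^2y}(\alpha)=E\bigl[e^{-\langle\kappa,\ell(y)\rangle}\,\hat N_{\ell_o(y)}(\lambda)\bigr]. \tag{23}$$

Let first $Y$ be centered normal with variance $a/2$. By (19) and (22), the left hand side of (23) equals $\Phi(\sqrt y)/\Phi(0)$. We can also compute this ratio by integrating over $Y$ in (21) and then using (3) for $G$. The result is

$$E\exp\Bigl(-\langle\kappa,\ell(y)\rangle-\frac{\lambda}{1+a\lambda}\,\ell_o(y)\Bigr),$$

which by (19) is the right hand side of (23). So (23) holds whenever $B$ is gamma distributed with shape $2$.

By (15), the difference of the two sides of (23) has the form $Eh(B)$, where $h$ is bounded and continuous on $[0,\infty)$ and does not depend on the distribution of $B$. We have just shown that $\int_0^\infty h(b)\,b\,e^{-b/a}db=0$ for all $a>0$. Hence $h=0$, and (23) holds in general.

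Equations (22) and (23) identify $\Phi(\theta)/\Phi(0)$ as the Laplace transform of the series in the theorem. Each coordinate of that series has mean $\theta^2$ and is therefore finite. This proves (3).

Conversely, suppose that (3) holds. We use only the coordinates $o$ and $o'$. Let $G_o$ have variance $s/2$, let $\kappa>0$, and put $z:=1/(1+s\kappa)$. Weighting the distribution of $G_o+\theta$ by $e^{-\kappa x^2}$ and normalizing gives the distribution of $z\theta+\sqrt z\,G_o$. Hence (3), with $\theta/z$ in place of $\theta$, shows that

$$\lambda\ \mapsto\ \frac{E\exp\bigl(-\lambda(Y+\theta+\sqrt z\,G_o)^2\bigr)}{E\exp\bigl(-\lambda(Y+\sqrt z\,G_o)^2\bigr)}$$

is the Laplace transform of a probability measure on $[0,\infty)$. As $\kappa\to\infty$ it converges to $\hat P_\theta/\phi$, which tends to $1$ at $0$. The continuity theorem now gives (1) for $Y$. ∎

**Proof of Theorem 9.** By Theorem 1, each $X_s$ is symmetric, and $X_s^2$ is infinitely divisible with a nonincreasing Lévy density. It suffices to show that the Lévy measure $\Pi$ of $X$ vanishes.

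The sum of $m$ independent copies of $X_{1/m}^2$ converges in distribution to the quadratic variation of $X$ at time $1$. The Lévy measure of this limit is the image $\Pi'$ of $\Pi$ under $x\mapsto x^2$. As a vague limit of measures with nonincreasing densities, $\Pi'$ has a nonincreasing density on $(0,\infty)$. By symmetry, $\Pi$ has a density that is locally bounded on $\mathbb R\setminus\{0\}$.

Suppose that $\Pi\ne0$. Then this density is bounded away from zero on compact subsets of $\{0<|x|<x_0\}$, for some $x_0>0$. Fix $\theta\in(0,x_0)$, put $r:=\theta^2$, and let $0<\delta<r/24$. Below, the constants $c,C>0$ depend neither on $\delta$ nor on $s$.

Write (3) as $R=A+L$. Here $A$ is distributed as $(X_s^2,X_{2s}^2)$, the vector $L=(L_1,L_2)\ge0$ is independent of $A$, and

$$R\overset{d}{=}\bigl((\xi+\theta)^2,\ (\xi+\xi'+\theta)^2\bigr)$$

with independent copies $\xi,\xi'$ of $X_s$. We estimate in two ways the probability of

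$$F:=\bigl\{\,r/4\le R_1-r\le2r,\ \ |R_2-R_1+r|\le3\delta\,\bigr\},$$

using that $s^{-1}P(X_s\in\cdot\,)\to\Pi$ vaguely on $\mathbb R\setminus\{0\}$ as $s\downarrow0$ [15, Corollary 8.9].

The conditions defining $F$ confine $(\xi,\xi')$ to a compact subset of $(\mathbb R\setminus\{0\})^2$ that can be chosen independently of $\delta$. They also imply $R_2\ge r/8$. So, for given $\xi$, they confine $\xi'$ to two intervals of length at most $C\delta$. Hence

$$\limsup_{s\downarrow0}s^{-2}P(F)\le C\delta. \tag{24}$$

On the other hand, $F$ contains the intersection of the independent events

$$F_A:=\{r/2<A_1<r,\ |A_2-A_1|\le\delta\},\qquad F_L:=\{|L_1-r|\le\delta,\ L_2\le\delta\}.$$

For the first of these, $\liminf_{s\downarrow0}s^{-1}P(F_A)\ge\Pi'((r/2,r))>0$. For the second we use

$$\{|R_1-r|\le\delta/2,\ R_2\le\delta\}\ \subset\ F_L\cup\{A_1>\delta/2,\ L_2\le\delta\}.$$

The event on the left occurs if $|\xi|$ is small enough and $|\xi'+\theta|<\sqrt\delta/2$. Its probability is therefore at least $(c\sqrt\delta+o(1))\,s$. The last event on the right has probability $P(A_1>\delta/2)\,P(L_2\le\delta)=o(s)$, because $P(A_1>\delta/2)=O(s)$ and $L_2\to r$ in probability. Altogether,

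$$\liminf_{s\downarrow0}s^{-2}P(F)\ge c\sqrt\delta.$$

For small $\delta$ this contradicts (24). Hence $\Pi=0$. ∎
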